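# EXACT RATES OF CONVERGENCE FOR THE GAUSSIAN LOCATION MIXTURE SIEVE UNDER POLYNOMIAL TAILS

Claude

*Autonomous unpublished manuscript*

Suppose that a mixture of $k$ unit-variance Gaussians with unrestricted means is fitted by maximum likelihood to $n$ observations from a Gaussian location mixture. Assume that the true density equals $c|x|^{-\lambda}$ in both tails, up to a polynomially small relative error. We find the exact size in probability of the squared Hellinger error, including its constant, when $k=n^{\beta+o(1)}$ and $\max\{0,(3-\lambda)/(2\lambda)\}<\beta<1/\lambda$. Its order is $k^{1-\lambda}$ if $\lambda>3$, $k^{-2}\log^2 n$ if $\lambda=3$, and $n^{(3-\lambda)/\lambda}k^{-2}$ if $1<\lambda<3$. The squared Hellinger distance from the true density to the sieve has order $k^{1-\lambda}$ for every $\lambda>1$, and we find that constant too. Maximum likelihood thus misses the best approximation by a constant, a logarithmic or a polynomial factor, according to the tail. For $1<\lambda<3$ and $0<\beta<1/\lambda$, we also treat the robust sieve of Genovese and Wasserman, which has one additional Cauchy component. Its squared error is asymptotic to an explicit multiple of $k^{1-\lambda}(\log k)^{(\lambda-1)(3-\lambda)/(2\lambda)}$.

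KEY WORDS: Density Estimation; Heavy Tails; Lower Bounds; Mixtures; Quantization; Sieves.

## 1. INTRODUCTION

Much of the appeal of a finite Gaussian mixture lies in describing a large sample with few components. Genovese and Wasserman (2000) bounded the Hellinger error of the maximum likelihood estimate when the number of components grows with the sample size. For a mixing density with tails $|\mu|^{-\lambda}$ they obtained no rate, and they suspected inconsistency. They therefore added a Cauchy component to the sieve. This gave rates no faster than $n^{-1/6}$ when $\lambda>3$, and still none when $\lambda\le3$. They closed by asking for lower bounds.

Later work has sharpened the theory for estimates that have all the components they need. Ghosal and van der Vaart (2001) obtained nearly parametric rates for light tails, and sharp logarithmic factors appear in Chen and Wu (2026) and Wang and Li (2026). For polynomial tails, Zhang (2009) showed that the nonparametric maximum likelihood estimate has squared error at most $n^{-(\lambda-1)/\lambda}$, up to logarithms. Kim and Guntuboyina (2022) give minimax lower bounds under moment conditions.

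Less is known when components are scarce. Ma, Wu and Yang (2024) bound the order of the best approximation by $k$ components, under moment conditions among others. But likelihood inequalities such as those of Wong and Shen (1995) require approximation in Kullback-Leibler divergence, which is infinite when the true density has infinite variance (Nguyen 2026). To our knowledge, neither the order of the error in that case nor the sharp constants in any case have been determined. We determine both, in the unit-variance model that Genovese and Wasserman used to study tails.

Let $\phi$ be the standard normal density. We observe an i.i.d. sample $X_1,\dots,X_n$ from a distribution $P_0$ with density $f_0=P*\phi$, where $P$ is a probability measure. Throughout, we assume that
$$f_0(x)=c|x|^{-\lambda}\{1+O(|x|^{-\kappa})\}\quad\text{as }|x|\to\infty, \tag{1}$$
for some $c>0$, $\lambda>1$ and $0<\kappa\le1/2$. This holds whenever $P$ has a density satisfying (1), as Student's $t$ does. Let $\psi$ be a centered Cauchy density with any fixed scale $\sigma$. The plain and robust sieves are
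$$\mathcal M_k=\Big\{\sum_{j=1}^kp_j\phi(\cdot-\mu_j):\ p_j\ge0,\ \sum_jp_j=1,\ \mu_j\in\mathbb R\Big\},$$
$$\tilde{\mathcal M}_k=\{p\psi+(1-p)g:\ 0\le p\le1,\ g\in\mathcal M_k\}.$$
Let $\hat f_n$ and $\tilde f_n$ be any maximizers of the likelihood over these sets, where $k=k_n$ and $\log k/\log n\to\beta$. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $D(f,g)=\int f\log(f/g)$.

Leaving the means free is equivalent to using the bound $|\mu_j|\le\max_i|X_i|$, which Genovese and Wasserman suggest for compactly supported $P$. Their general theorems instead require $|\mu_j|\le m_k=o(k)$. In the plain sieve, that restriction alone forces a squared error of order at least $m_k^{1-\lambda}$.

Our conclusions are as follows. The entries are orders of $d_H^2$, and each is obtained with its exact constant. The last two rows assume $0<\beta<1/\lambda$, and the row for $\hat f_n$ also assumes $\beta>(3-\lambda)/(2\lambda)$.

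| | $1<\lambda<3$ | $\lambda=3$ | $\lambda>3$ |
|---|---|---|---|
| best element of $\mathcal M_k$ | $k^{1-\lambda}$ | $k^{-2}$ | $k^{1-\lambda}$ |
| $\hat f_n$ | $n^{(3-\lambda)/\lambda}k^{-2}$ | $k^{-2}\log^2n$ | $k^{1-\lambda}$, larger constant |
| $\tilde f_n$ | $k^{1-\lambda}(\log k)^{(\lambda-1)(3-\lambda)/(2\lambda)}$ | not treated | not treated |

For example, if $P$ is Cauchy and $k\sim n^{1/3}$, the three rows give $n^{-1/3}$, $n^{-1/6}$ and $n^{-1/3}(\log n)^{1/4}$.

The explanation is that each component has a price, namely the log-likelihood it could earn elsewhere. Among the extreme observations, maximum likelihood reduces to $k$-means clustering, and when $\lambda\le3$ that clustering problem sets the price. (For the capture of a fixed number of cluster centers by outliers, see Blanchard, Jaffe and Zhivotovskiy 2025.) The Hellinger error arises much nearer the origin, where components at unit spacing cease to be worth their price.

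Section 2 solves a periodic version of the approximation problem. Section 3 derives the saturation rate, using the localization and Lagrangian methods of quantization theory (Zador 1982; Gray, Linder and Li 2002). Section 4 bounds the likelihood and computes the price. Sections 5 and 6 treat the two estimates, and Section 7 lists open questions.

## 2. EQUALLY SPACED MIXTURES

For $\rho>0$, define
$$\theta_\rho(x)=\frac1\rho\sum_{j\in\mathbb Z}\phi(x-j/\rho)=1+2\sum_{j\ge1}\exp(-2\pi^2\rho^2j^2)\cos(2\pi j\rho x).$$
Let $\langle\cdot\rangle$ denote the average over a period, so that $\langle\theta_\rho\rangle=1$. The function $\theta_\rho(\cdot/\rho)$ is the heat kernel of the circle of length one at time $\rho^2$. By Jensen's inequality, $\langle\Phi(\theta_\rho)\rangle$ is therefore nonincreasing in $\rho$ for convex $\Phi$. If $d_\rho(x)$ is the distance from $x$ to $\rho^{-1}\mathbb Z$, then uniformly in $x$ and $\rho$,
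$$\log\theta_\rho(x)=-\tfrac12d_\rho^2(x)+\log(1+1/\rho)+O(1). \tag{2}$$

**2.1. An Extremal Property.** A signed measure on a circle has at most $2q$ sign changes if the circle splits into $2q$ arcs, possibly single points, on which the measure is alternately nonnegative and nonpositive. A measure of one sign has none. The following fact goes back to Sturm and Pólya.

PROPOSITION. *If a nonzero finite signed measure $\nu$ on $\mathbb R/\ell\mathbb Z$ has at most $2q$ sign changes, then $\nu*\phi$ has at most $2q$ zeros, counted with multiplicity.*

PROOF. Let $v_t$ be the convolution of $\nu$ with the Gaussian of variance $t$. It is analytic and not identically zero. On the line, Gaussian convolution does not increase the number of sign changes (Karlin 1968, Chapter 5). Apply this to $m$ consecutive periods of $\nu$ and let $m\to\infty$. It follows that $v_t$ has at most $2q$ sign changes per period.

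If $v_1$ has a zero of order $j$ at $x_0$, then $t^{-j/2}v_{1-t}(x_0+\sqrt t\,y)$ converges as $t\downarrow0$ to a nonzero multiple of the $j$th Hermite polynomial. Hence $v_{1-t}$ changes sign at least $j$ times near $x_0$. □

The next lemma is a form of the optimality of the rectangle rule on periodic convolution classes; see Zhensykbaev (1981), Nguyen Thi Thieu Hoa (1986) and Babenko (1987). The idea of counting zeros against a translate comes from that literature. We prove the version that we need.

LEMMA 1. *Let $G$ be a positive measure on $\mathbb R/\ell\mathbb Z$, supported on at most $N$ points, with total mass $z\ell>0$. For every convex $\Phi$ on $(0,\infty)$,*
$$\frac1\ell\int_0^\ell\Phi(G*\phi)\ge\langle\Phi(z\theta_{N/\ell})\rangle.$$

PROOF. All the functions $G*\phi$ take values in one compact subinterval of $(0,\infty)$. We may therefore assume that $\Phi$ is smooth with $\Phi''>0$. By compactness there is a minimizing $G$. Let $\mu_1,\dots,\mu_q$ be its distinct atoms in cyclic order, and put $F=G*\phi$ and $v=\Phi'(F)*\phi$.

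Varying the weights and locations gives $v(\mu_j)=v_0$ and $v'(\mu_j)=0$ for a constant $v_0$. Since $v_0$ is an average of $\Phi'(F)$, it equals $\Phi'(b)$ for some $b>0$. The measure $G-b\,dx$ has $2q$ sign changes. By the Proposition, $F-b$, and hence $\Phi'(F)-v_0$, has at most $2q$ zeros. A second application gives the same bound for $v-v_0$. Thus the $\mu_j$ are the only zeros of $v-v_0$, and each is exactly double. So $v-v_0$ has one sign. We take it to be nonnegative, the other case being symmetric.

Let $\tau$ be the smallest gap between consecutive atoms, and suppose that $G\ne G(\cdot+\tau)$. The difference of these measures has at most $2q-1$ atoms, and hence at most $2q-2$ sign changes. Two applications of the Proposition, as above, show that $w=v-v(\cdot+\tau)$ has at most $2q-2$ zeros.

We now count these zeros directly. A gap with $\mu_{j+1}-\mu_j=\tau$ gives a zero of order at least two at $\mu_j$. A longer gap gives $w(\mu_j)<0<w(\mu_{j+1}-\tau)$, and so a zero in $(\mu_j,\mu_{j+1}-\tau)$. Suppose there are $q_1$ longer gaps. On each of the $q_1$ arcs between these intervals, $w$ passes from positive to negative. It therefore has an odd number of zeros there, at least one more than the double zeros already counted. The total is at least $2(q-q_1)+2q_1=2q$, a contradiction.

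Hence $G$ is invariant under translation by its smallest gap, and $F$ is a translate of $z\theta_{q/\ell}$. Since $q\le N$, monotonicity in $\rho$ finishes the proof. □

**2.2. The Constants.** For $0<s\le1/2$, let
$$\Phi_s(v)=v-1-\frac{v^s-1}s,\qquad\Phi_0(v)=v-1-\log v.$$
These functions are convex and nonnegative. They decrease with $s$, and $\Phi_{1/2}(v)=(\sqrt v-1)^2$. With $A(\rho)=\langle\sqrt{\theta_\rho}\rangle$, define
$$e(\rho)=\min_z\langle\Phi_0(z\theta_\rho)\rangle=-\langle\log\theta_\rho\rangle,\qquad h_*(\rho)=\min_z\langle\Phi_{1/2}(z\theta_\rho)\rangle=1-A^2(\rho).$$
The minima occur at $z=1$ and $z=A^2(\rho)$, respectively. Also let $h(\rho)=\langle\Phi_{1/2}(\theta_\rho)\rangle=2-2A(\rho)$. Then $h_*<h\le\min(e,2)$.

LEMMA 2. *The functions $e$ and $h_*$ are analytic, strictly decreasing and strictly convex. Both are $O(\exp(-4\pi^2\rho^2))$ as $\rho\to\infty$. As $\rho\to0$, we have $h_*(\rho)\to1$ and $e'(\rho)\sim-1/(12\rho^3)$.*

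PROOF. Analyticity and the decay follow from the Fourier series. On the two halves of a circle of length $\ell$, place optimally weighted lattices of densities $\rho_1$ and $\rho_2$. The junctions change the integral in Lemma 1 by $O(1)$, so letting $\ell\to\infty$ proves midpoint convexity. A positive, analytic, convex function that tends to zero is strictly convex and strictly decreasing.

Finally, (2) gives $A(0+)=0$ and $e(\rho)\sim1/(24\rho^2)$. Convexity allows the latter relation to be differentiated. □

Set $h_*(0)=1$. For $y\ne0$, let $r(y)$ minimize $|y|^{-\lambda}e(\rho)+\rho$, and let $r_*(y)\ge0$ minimize $|y|^{-\lambda}h_*(\rho)+\rho$. Both are continuous and nonincreasing in $|y|$. As $y\to0$, the two minimum values are $O(\sqrt{\log(1/|y|)})$. As $|y|\to\infty$,
$$r(y)\sim(12|y|^\lambda)^{-1/3}. \tag{3}$$
Define
$$I=\int_{\mathbb R} r=2\int_0^\infty|e'|^{1/\lambda},\qquad I_*=\int_{\mathbb R} r_*=2\int_0^\infty|h_*'|^{1/\lambda},\qquad H=\int_{\mathbb R}|y|^{-\lambda}h(r(y))\,dy.$$
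These positive constants depend only on $\lambda$. Both $I_*$ and $H$ are finite for all $\lambda>1$, while $I$ is finite exactly when $\lambda>3$.

The two expressions for $I$ agree by Fubini's theorem, because $\rho>r(y)$ if and only if $|e'(\rho)|<|y|^\lambda$. The same reasoning applies to $I_*$, and it also gives
$$\int|y|^{-\lambda}e(r(y))\,dy=\frac I{\lambda-1},\qquad\int|y|^{-\lambda}h_*(r_*(y))\,dy=\frac{I_*}{\lambda-1}. \tag{4}$$

## 3. SATURATION RATE

THEOREM 1. *Assume (1). As $k\to\infty$,*
$$\inf_{f\in\mathcal M_k}d_H^2(f_0,f)\sim\frac{cI_*^\lambda}{\lambda-1}\,k^{1-\lambda}.$$
*If $\lambda>3$, then also*
$$\inf_{f\in\mathcal M_k}D(f_0,f)\sim\frac{cI^\lambda}{\lambda-1}\,k^{1-\lambda}.$$

The proof rests on three lemmas, stated in enough generality for later use. Given a scale $a\to\infty$, put
$$\delta=ca^{1-\lambda},\qquad R=(\log a)^{2+2/(\lambda-1)},\qquad s=R^{-\lambda-9},\qquad Y=\{y:1/R<|y|\le R\}.$$
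Divide the line into the zones
$$Z_0=\{|x|\le a/R\},\qquad Z_1=aY,\qquad Z_2=\{|x|>aR\},$$
and let $Z=Z_0\cup Z_1$. The constant $C$ may change from line to line. We write $O(a^{-\infty})$ for a quantity smaller than every power of $a$. By (1),
$$P_0(Z_1)\le\delta R^C,\qquad P_0(Z_2)\log a=o(\delta). \tag{5}$$

**3.1. A Lower Bound.** Fix $M>1$. Let $\Psi$ equal $\Phi_{1/2}$ on $[0,M]$, and continue it along its tangent beyond $M$. Then
$$(1-M^{-1/2})\Phi_{1/2}\le\Psi\le\Phi_{1/2}. \tag{6}$$
From now on, $|\eta|\le M^{-1/2}/2$. This ensures that $|\eta|\Psi''\le\Phi_t''/2$ for $0\le t\le1/2$. Hence $\Phi_t+\eta\Psi$ is convex and lies between $\Phi_t/2$ and $3\Phi_t/2$.

For $0\le\epsilon\le1$ and $1/2\le u\le2$, define
$$m(y;\Phi,\epsilon,u)=\inf\big\{|y|^{-\lambda}\langle\Phi(z\theta_\rho+\epsilon)\rangle+u\rho:\ z>0,\ \rho\ge R^{-2}\big\}.$$

LEMMA 3. *Let $g=G*\phi$, where $G$ is a finitely supported subprobability measure with $N$ atoms in $Z$. Uniformly in $G$, $\epsilon$, $u$ and $\eta$,*
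$$\frac1\delta\int_{Z_1}f_0\,(\Phi_s+\eta\Psi)\Big(\frac g{f_0}+\epsilon\Big)+\frac{uN}a\ge\int_Ym(y;\Phi_0+\eta\Psi,\epsilon,u)\,dy-o(1).$$
*The inequality also holds with $\Phi_{1/2}$ in place of both $\Phi_s+\eta\Psi$ and $\Phi_0+\eta\Psi$.*

PROOF. Let $\Phi$ be $\Phi_s+\eta\Psi$ or $\Phi_{1/2}$, and put $\bar\Phi(v)=\Phi(v+\epsilon)$. We first prove the inequality with $m(y)=m(y;\Phi,\epsilon,u)$ on the right. Since $|\Phi'(v)|\le2(1+v^{s-1})$,
$$\bar\Phi(v)+v|\bar\Phi'(v)|\le\frac{C(1+v)}s,\qquad|\bar\Phi(v)-\bar\Phi(v')|\le\frac{C|v-v'|^s}s\quad\text{if }|v-v'|\le1. \tag{7}$$
We have $m\le R^C$ on $Y$, so we may assume that the left side of the inequality is at most $R^C$. Since $v\le2+4\Phi(v)$, it follows that
$$G(Z_1)\le3\int_{Z_1}g\le\delta R^C. \tag{8}$$

Let $\ell=\sqrt a$. Consider a window $J=[x,x+\ell)\subset Z_1$ containing $N_J$ atoms, and put $q=c|x|^{-\lambda}$. On $J$ we have $f_0/q=1+O(a^{-\kappa}R^C)$. By (7), replacing $\int_Jf_0\bar\Phi(g/f_0)$ with $q\int_J\bar\Phi(g/q)$ causes an error of at most $a^{-\kappa}R^C\int_J(f_0+g)$.

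Let $g_J$ be the convolution of $\phi$ with the $\ell$-periodic extension of $G|_J$, and put $\omega=s^{-1}\log a$. At points of $J$ farther than $\omega$ from its ends, $|g-g_J|\le C\phi(\omega)$. There $\bar\Phi(g/q)-\bar\Phi(g_J/q)=O(a^{-\infty})$, by (7). The integral of $q\bar\Phi(g_J/q)$ over the rest of $J$ is at most $R^C\{q+G(J')\}$, where $J'$ is the part of $J$ within $2\omega$ of its ends.

Apply Lemma 1 to $g_J/q$, using $N_J+\lceil\ell R^{-2}\rceil$ as the bound on the number of atoms. (If $G(J)=0$, let $z\downarrow0$.) Since $q=(\delta/a)|x/a|^{-\lambda}$, we obtain
$$\frac a{\delta\ell}\int_Jf_0\bar\Phi(g/f_0)+\frac{uN_J}\ell\ge m(x/a)-\frac4{R^2}-\frac{aR^C}{\delta\ell}\Big\{a^{-\kappa}\int_J(f_0+g)+q+G(J')\Big\}.$$
Integrate over all windows with respect to $dx/a$. The left side becomes at most the left side in the lemma. By (5) and (8), the error terms contribute $O(R^{-1}+a^{-\kappa}R^C)$. The points $x\in Z_1$ that do not begin a window have measure $2\ell$, and they contribute $o(1)$ to $\int_Ym$. This proves the preliminary claim, and with it the assertion about $\Phi_{1/2}$.

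It remains to replace $\Phi_s$ by $\Phi_0$ in $m$. For $\rho\ge R^{-2}$, (2) gives $|\log\theta_\rho|\le CR^4$. Comparison with $z=1$ shows that only values of $z$ with $\langle\Phi(z\theta_\rho+\epsilon)\rangle\le CR^4$ matter. For these, Jensen's inequality gives $\Phi_s(z+\epsilon)\le CR^4$. Since $sR^4\to0$, we get $|\log(z+\epsilon)|\le CR^4$, and hence $|\log(z\theta_\rho+\epsilon)|\le CR^4$. On that range, $\Phi_0-\Phi_s\le CsR^8$. Finally, $sR^8\int_Y|y|^{-\lambda}dy\to0$. □

**3.2. The Approximating Mixtures.** A *Gaussian sum* is a finite positive combination of translates of $\phi$, of any total mass. On $Z_0$ we match moments locally, as in Ghosal and van der Vaart (2001) and Zhang (2009).

LEMMA 4. *If $g=G*\phi$ for a subprobability measure $G$, there is a Gaussian sum $g^\circ$ with $o(a/\log a)$ terms such that, uniformly in $G$,*
$$\sup_{Z_0}|g^\circ-g|=O(a^{-\infty}),\qquad\int g^\circ\le\int_{|x|\le a/R+2\log a}g+O(a^{-\infty}).$$
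*In particular, $\int f_0^\circ\le P_0(Z_0)+o(\delta)$.*

PROOF. Restrict $G$ to $|\mu|\le a/R+\log a$. On each unit interval, replace it by its Gaussian quadrature with at most $j=\lceil\log a\rceil$ nodes. This preserves the moments of order below $2j$. By Taylor's theorem, the resulting uniform error is at most $2\|\phi^{(2j)}\|_\infty/(2j)!\le C/\sqrt{(2j)!}=O(a^{-\infty})$. The remaining claims follow from Gaussian tail bounds and (1). □

On $Z_1$ we use pieces of lattices. Let $Y'=\{1/R<|y|\le R'\}$, where $1\le R'\le R$. Let $\rho(y)\in[R^{-C},R^C]$ be even and nonincreasing in $|y|$, and let $0<z(y)\le1$. Cut $aY'$ into intervals $J$ with lengths in $[\sqrt a,2\sqrt a]$, and choose $ay_J\in J$. Define
$$\bar g=c|ay_J|^{-\lambda}z(y_J)\theta_{\rho(y_J)}\ \text{ on }J,\qquad\bar g=0\ \text{ outside }aY'.$$

LEMMA 5. *There is a Gaussian sum $g_\rho$ with at most $a\int_{Y'}\rho+o(a/\log a)$ terms such that $\int|g_\rho-\bar g|=o(\delta)$. If $z\equiv1$, then $\int g_\rho\le P_0(aY')+o(\delta)$, and on $aY'$ we have $\log(f_0/g_\rho)\le\zeta$, where $|\zeta|\le R^C$ and*
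$$\int_{aY'}f_0\zeta=\delta\int_{Y'}|y|^{-\lambda}e(\rho(y))\,dy+o(\delta).$$

PROOF. For each $J$, keep the terms of the lattice sum defining $\bar g$ on $J$ whose centers lie within $1/\rho(y_J)+\log a$ of $J$. Let $g_\rho$ be the sum of all the terms kept. Then $g_\rho\ge\{1-O(a^{-\infty})\}\bar g$.

The terms kept for $J$ number $\rho(y_J)|J|+O(R^C)$, and they put mass at most $a^{-\lambda}R^C$ outside $J$. There are $O(R\sqrt a)$ intervals. Hence $\int|g_\rho-\bar g|=o(\delta)$.

When $z\equiv1$, take $\zeta=-\log\theta_{\rho(y_J)}+a^{-\kappa}R^C$ on $J$. The periodic functions involved have periods and absolute values at most $R^C$. Their integrals over $J$ therefore equal $|J|$ times their averages, up to $O(R^C)$. What remains are Riemann sums of mesh $O(a^{-1/2})$ for functions of total variation at most $R^C$. □

PROOF OF THEOREM 1. Apply Lemma 3 with $\Phi_{1/2}$, $\epsilon=0$, $u=1$ and $a=k/I_*$. By (4), every $f\in\mathcal M_k$ satisfies
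$$\delta^{-1}d_H^2(f_0,f)+I_*\ge\frac{I_*}{\lambda-1}+I_*-o(1).$$
This is the first lower bound. The second follows in the same way with $a=k/I$, because $D(f_0,f)=\int f_0\Phi_0(f/f_0)\ge\int f_0\Phi_s(f/f_0)$.

For the Hellinger upper bound, take $Y'=Y$, $\rho=r_*+R^{-2}$ and $z=A^2(\rho)$. The sum $g=f_0^\circ+g_\rho$ has at most $\{I_*+o(1)\}a$ terms, and it is within $o(\delta)$ of $f_01_{Z_0}+\bar g$ in $L_1$. Riemann sums and (4) give $d_H^2(f_0,g)\le\delta\{I_*/(\lambda-1)+o(1)\}$. Since $\int g=1+O(\delta R^C)$, normalizing $g$ moves it by $o(\sqrt\delta)$ in Hellinger distance. Now take $a=\{1-o(1)\}k/I_*$.

For the Kullback-Leibler upper bound, take $\rho=r$ and $z=1$. We must also cover $Z_2$. For each $x=2^iaR\le a^C$, $i\ge0$, put $\lceil a(x/a)^{1-\lambda/3}\rceil$ equally spaced means in each of $\pm[x,2x]$. Give all these means equal weights, with total $a^{-\lambda}$.

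Since $\lambda>3$, this adds $o(a)$ terms. If $C$ is large, the integral over $Z_2$ of $f_0$ times the squared distance to these means is $O(\delta R^{1-\lambda/3})+o(\delta)=o(\delta)$. The logarithms of the weights contribute $o(\delta)$, by (5). The total mass is at most $1+o(\delta)$, so normalization also costs $o(\delta)$. Lemmas 4 and 5 now give $D\le\delta\{I/(\lambda-1)+o(1)\}$ with $\{I+o(1)\}a$ components. □

## 4. BOUNDING THE LIKELIHOOD

Let $\Lambda(f)=\sum_i\log(f_0/f)(X_i)$, and let $\Lambda_Z(f)$ be the same sum restricted to $X_i\in Z$. Put
$$\gamma=n\delta/a=nca^{-\lambda}.$$
This will be the price of a component. In this section we assume that, for some $\alpha>0$,
$$\min\{a,\ \gamma,\ n\delta/k\}\ge n^\alpha\quad\text{for all large }n. \tag{9}$$
With probability tending to one, $\max_i|X_i|\le n^C$, and so $|\log f_0(X_i)|\le C\log n$ for all $i$. By (5), *an error of $O(\log n)$ at each observation in $Z_2$ amounts to $o_P(n\delta)$ in total.* We use this repeatedly.

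**4.1. The Central Observations.** The next lemma is a fractional-power version of the usual bracketing argument, as in Wong and Shen (1995).

LEMMA 6. *With probability tending to one, for every $f\in\tilde{\mathcal M}_k$ and every integrable $f^+\ge f$ on $Z$,*
$$\frac{\Lambda_Z(f)}n\ge\int_Zf_0\Phi_s(f^+/f_0)+\int_{Z_2}f-\int_Z(f^+-f)-o(\delta).$$

PROOF. Let $\xi=n^{-2/s}\min_Zf_0$. Discard components centered farther than $1/\xi$ from $Z$, and round the remaining weights and means. This gives a fixed family of at most $\exp(Cks^{-1}\log n)$ functions $\bar f$ such that each $f$ satisfies $f\le\bar f\le f+\xi$ on $Z$ for one of them.

For each $\bar f$, let $v=(\bar f/f_0)^s$ on $Z$ and $v=1$ elsewhere. By Markov's inequality,
$$\Pr\Big\{\sum_i\log v(X_i)>n\int f_0(v-1)+x\Big\}\le\exp(-x).$$
Also, $v\le(f/f_0)^s+n^{-2}$ on $Z$. A union bound gives, simultaneously for all $f$,
$$\Lambda_Z(f)\ge\frac ns\int_Zf_0\{1-(f^+/f_0)^s\}-\frac{Ck\log n}{s^2}.$$
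The last term is $o(n\delta)$ by (9). Now use $(1-v^s)/s=\Phi_s(v)-(v-1)$ and $P_0(Z_2)=o(\delta)$. □

In the other direction, let $g_\rho$ be as in Lemma 5 with $z\equiv1$. The variance of $\sum_{X_i\in aY'}\zeta(X_i)$ is at most $n\delta R^C$, so
$$\sum_{X_i\in aY'}\log\frac{f_0}{g_\rho}(X_i)\le n\delta\Big\{\int_{Y'}|y|^{-\lambda}e(\rho(y))\,dy+o_P(1)\Big\}. \tag{10}$$
This remains true if $\rho$ depends on the observations in $Z_2$. Indeed, given those observations, the others are i.i.d. from $P_0(\cdot\mid Z)$, and their number is $nP_0(Z)\{1+O_P(\delta)\}$.

**4.2. The Extreme Observations.** For $j\ge1$, let
$$W(j)=\min_{|\Gamma|\le j}\frac12\sum_{X_i\in Z_2}\operatorname{dist}(X_i,\Gamma)^2.$$
For any finite set of points on the line, this optimal $j$-means cost is convex in $j$. That is, $W(j-1)+W(j+1)\ge2W(j)$. See Aggarwal, Schieber and Tokuyama (1994, Corollary 7) and Grønlund et al. (2017, Section 2.4).

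We find the slope of $W$ by the subadditive method of Beardwood, Halton and Hammersley (1959). For a finite set $S\subset\mathbb R$, let
$$U(S)=\min_\Gamma\Big\{\frac12\sum_{x\in S}\operatorname{dist}(x,\Gamma)^2+|\Gamma|\Big\},\qquad U(\emptyset)=0.$$
This functional increases with $S$. If $q$ disjoint intervals split $S$ into $S_1,\dots,S_q$, then
$$\sum_iU(S_i)-2q\le U(S)\le\sum_iU(S_i). \tag{11}$$
For the first inequality, add the ends of each interval to the centers that lie in it.

Let $\Pi_\nu$ be a Poisson process of intensity $\nu$, and put $U_{\nu,\ell}=U(\Pi_\nu\cap[0,\ell])$. By (11), the limit $K(\nu)=\lim_{\ell\to\infty}EU_{\nu,\ell}/\ell$ exists, and
$$0\le EU_{\nu,\ell}-\ell K(\nu)\le2. \tag{12}$$
Taking as centers either the points themselves or a grid of size $\lceil\ell\nu^{1/3}\rceil$ gives
$$K(\nu)\le2\min(\nu,\nu^{1/3}),\qquad EU_{\nu,\ell}^2\le C\{1+\ell\min(\nu,\nu^{1/3})\}^2. \tag{13}$$
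Each point with no neighbor within distance 2 costs at least $1/2$, so $K>0$. The function $K$ is nondecreasing. Since contracting a set cannot increase $U$, the ratio $K(\nu)/\nu$ is nonincreasing. Moreover,
$$K(\nu)\sim\tfrac32(\nu/12)^{1/3}\quad\text{as }\nu\to\infty. \tag{14}$$
To see this, rescale $[0,\ell\nu^{-1/3}]$ to $[0,\ell]$. The points then carry weights $\nu^{-2/3}$, and their weighted counting measure converges to Lebesgue measure. The functions $\operatorname{dist}(\cdot,\Gamma)^2$, $\Gamma\subset[0,\ell]$, are uniformly bounded and Lipschitz. With (13), this gives $EU_{\nu,\ell\nu^{-1/3}}\to\min_j\{\ell^3/(24j^2)+j\}$. Apply (12) and let $\ell\to\infty$.

For $1<\lambda<3$, (13) shows that
$$B=\frac{\lambda+1}\lambda\int_0^\infty K(v^{-\lambda})\,dv$$
is finite. We now choose the scale:
$$a=\begin{cases}k/I,&\lambda>3,\\ 12^{1/3}k/\log(n/k^3),&\lambda=3,\\ \big\{(k/B)^2(cn)^{-(3-\lambda)/\lambda}\big\}^{1/(\lambda-1)},&\lambda<3.\end{cases} \tag{15}$$
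In the last case, $k=Ba\gamma^{(3-\lambda)/(2\lambda)}$ and $\log\gamma/\log n\to2(1-\beta\lambda)/(\lambda-1)$. In all three cases, (9) holds provided that
$$\max\Big\{0,\frac{3-\lambda}{2\lambda}\Big\}<\beta<\frac1\lambda. \tag{16}$$
Put $r_u(y)=r(u^{1/\lambda}y)$ and $N(u)=a\int_Yr_u+a/\log a$. The next lemma says that, at price $\gamma$, the total demand for components is asymptotic to $k$.

LEMMA 7. *Assume (15) and (16). Fix $u>0$, and let $j(u)$ be any minimizer of $W(j)+u\gamma j$. Then $\{j(u)+N(u)\}/k\to u^{-b}$ in probability, where $b=1/\lambda$ for $\lambda\ge3$ and $b=(\lambda-1)/(2\lambda)$ for $\lambda<3$.*

PROOF. Let $S=\{X_i/\sqrt{u\gamma}:X_i\in Z_2\}$, which is nonempty with probability tending to one. Then
$$V(u):=\min_j\{W(j)/\gamma+uj\}=uU(S).$$
Put
$$t=(nc\sqrt{u\gamma})^{1/\lambda},\qquad\tau=t/\sqrt{u\gamma}=a\gamma^{(3-\lambda)/(2\lambda)}u^{-(\lambda-1)/(2\lambda)}.$$
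The intensity of $S$ at $\pm\tau v$ is $\{1+o(1)\}v^{-\lambda}$, uniformly in $v>aR/t$.

Cut $\{aR<|x|\le n^C\}$ into $O(\sqrt a\log a)$ intervals whose endpoints have ratio $1+a^{-1/2}$. Compare the sample with Poisson samples of means $n\pm n^{2/3}$, and then thin or augment these. With probability tending to one, $S$ lies between two Poisson processes whose intensities are constant on each rescaled interval and are uniformly $\{1+o(1)\}v^{-\lambda}$.

For either process, (11) expresses $U$ as a sum of independent terms, up to an error of $o(a)$. On each interval, the quantity $\ell\min(\nu,\nu^{1/3})$ in (13) is at most
$$Ca^{-1/2}\tau\min(v^{1-\lambda},v^{1-\lambda/3})\le Ca^{-1/2}(a+\tau).$$
Here, for $\lambda>3$, we used $\tau(aR/t)^{1-\lambda/3}=O(aR^{1-\lambda/3})$. The sum therefore has variance $o((a+\tau)^2)$. By (12) and the two monotonicity properties of $K$,
$$U(S)=\{2+o_P(1)\}\tau\int_{aR/t}^\infty K(v^{-\lambda})\,dv+o_P(a+\tau). \tag{17}$$

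If $\lambda>3$, (13) and (17) give $j(u)\le U(S)=o_P(a)$, while $N(u)\sim aIu^{-1/\lambda}$. This proves the lemma in that case.

If $\lambda\le3$, then $N(u)=o(k)$ by (3), and $aR/t\to0$. From (17) we get
$$V(u)/k\to u^{1-b}/(1-b)\quad\text{in probability}.$$
For $\lambda<3$ this follows from the definition of $B$. For $\lambda=3$ it follows from (14) and $\log\{t/(aR)\}\sim\frac12\log(n/k^3)$. Since $V$ is concave and $j(u)$ is a supergradient of $V$ at $u$, we conclude that $j(u)/k\to u^{-b}$. □

## 5. RATE OF CONVERGENCE

THEOREM 2. *Assume (1) and (16). Then*
$$d_H^2(f_0,\hat f_n)=\{1+o_P(1)\}\,cH\times\begin{cases}I^{\lambda-1}k^{1-\lambda},&\lambda>3,\\ 12^{-2/3}k^{-2}\log^2(n/k^3),&\lambda=3,\\ B^2(cn)^{(3-\lambda)/\lambda}k^{-2},&1<\lambda<3.\end{cases}$$

With $a$ as in (15), the assertion is that $d_H^2(f_0,\hat f_n)/\delta\to H$. We pass from likelihood to Hellinger distance by perturbing the criterion in the direction $\Psi$. Let
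$$m_\eta(y)=\inf_{z,\rho>0}\{|y|^{-\lambda}\langle(\Phi_0+\eta\Psi)(z\theta_\rho)\rangle+\rho\},\qquad\Delta(\eta)=\int_{\mathbb R}(m_\eta-m_0).$$
We have $\Psi\le\Phi_0$, $\Psi(v)\le1+v$ and $\langle\Phi_0(z\theta_\rho)\rangle=\Phi_0(z)+e(\rho)$. Also, $\Phi_0(z)-|\eta|(1+z)\ge-3|\eta|$. These facts give
$$|m_\eta(y)-m_0(y)|\le3|\eta|\min\{m_0(y),|y|^{-\lambda}\}, \tag{18}$$
and the right side is integrable. For fixed $y$, the minimizing pairs $(z,\rho)$ stay in a compact subset of $(0,\infty)^2$ and tend to $(1,r(y))$ as $\eta\to0$. By dominated convergence,
$$\Delta'(0)=\int|y|^{-\lambda}\langle\Psi(\theta_{r(y)})\rangle\,dy. \tag{19}$$

LEMMA 8. *Assume (9). Let $f$ be a random element of $\tilde{\mathcal M}_k$ whose Gaussian part $g$ has $N$ means in $Z$. Suppose that $f\le g+\epsilon f_0$ on $Z_1$ with probability tending to one, where $\epsilon R^C\to0$ for every $C$. Suppose also that there are random variables $u=1+o_P(1)$ and $Q$ such that*

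*(i) $\Lambda_Z(f)/(n\delta)+uN/a\le Q+o_P(1)$;*

*(ii) for every fixed $M$ and $\eta$, $\int_Ym(y;\Phi_0+\eta\Psi,\epsilon,u)\,dy\ge Q+\Delta(\eta)-o_P(1)$.*

*Then $d_H^2(f_0,f)/\delta\to H$ in probability.*

PROOF. Let $f^+=f$ on $Z_0$ and $f^+=g+\epsilon f_0$ on $Z_1$. By (5), $\int_Z|f^+-f|=o_P(\delta)$. Lemma 6 and (i) give
$$\frac1\delta\int_Zf_0\Phi_s(f^+/f_0)+\frac1\delta\int_{Z_2}f+\frac{uN}a\le Q+o_P(1).$$
Since $\Phi_s+\eta\Psi\ge0$, Lemma 3 and (ii) give
$$\frac1\delta\int_Zf_0(\Phi_s+\eta\Psi)(f^+/f_0)+\frac{uN}a\ge Q+\Delta(\eta)-o_P(1).$$
Subtract these inequalities. The case $\eta=0$ shows that $\int_{Z_2}f=o_P(\delta)$, so $Z_2$ contributes $o_P(\delta)$ to the squared Hellinger distance. In general,
$$\frac\eta\delta\int_Zf_0\Psi(f^+/f_0)\ge\Delta(\eta)-o_P(1).$$
Letting $\eta\to0$ from both sides shows that $\delta^{-1}\int_Zf_0\Psi(f^+/f_0)\to\Delta'(0)$ in probability. Now let $M\to\infty$ and use (6) and (19). □

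PROOF OF THEOREM 2. Interpolate $W$ linearly. By convexity, the real minimizers of $W(j)+u\gamma j$ form an interval with integer endpoints, and these intervals leave no gaps as $u$ varies. The function $N(u)$ is continuous. By Lemma 7, with probability tending to one there are $u=1+o_P(1)$ and an integer minimizer $j$ such that
$$k-1\le j+N(u)\le k.$$
Both depend only on the observations in $Z_2$.

Let $\Gamma$ attain $W(j)$. Take $Y'=Y$ and $z\equiv1$ in Lemma 5, and let $f^*$ be the normalization of
$$f_0^\circ+g_{r_u}+n^{-2}\sum_{\mu\in\Gamma}\phi(\cdot-\mu).$$
This sum has at most $k$ terms and mass at most $1+o(\delta)$. By Lemma 4 and (10),
$$\Lambda(f^*)\le n\delta\int_Y|y|^{-\lambda}e(r_u(y))\,dy+W(j)+o_P(n\delta).$$

Suppose that $\hat f_n$ has $N$ means in $Z$. At every point, $\hat f_n$ is at most $\phi$ of the distance to its nearest mean. Replacing the means in $Z$ by the two points $\pm aR$ does not increase that distance on $Z_2$. Hence
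$$\Lambda(\hat f_n)\ge\Lambda_Z(\hat f_n)+W(k-N+2)-o_P(n\delta).$$
By the choice of $j$,
$$W(k-N+2)\ge W(j)+u\gamma\{N-N(u)-3\}.$$
When these bounds are inserted in $\Lambda(\hat f_n)\le\Lambda(f^*)$, the term $W(j)$ cancels. This matters because $W(j)$ can be far larger than $n\delta$. Dividing by $n\delta=\gamma a$ gives condition (i) of Lemma 8, with
$$Q=\int_Y\{|y|^{-\lambda}e(r_u)+ur_u\}\,dy=\int_Yu\,m_0(u^{1/\lambda}y)\,dy.$$
Take $\epsilon=0$. Since $m(y;\Phi_0+\eta\Psi,0,u)\ge u\,m_\eta(u^{1/\lambda}y)$, condition (ii) follows from (18). □

REMARK. Even for $\lambda>3$, the constant in Theorem 2 strictly exceeds the Hellinger constant in Theorem 1. The profile $r(Iy/I_*)$ has integral $I_*$. The optimality of $r_*$ and the inequality $h_*<h$ therefore give
$$\frac{I_*}{\lambda-1}\le\int|y|^{-\lambda}h_*(r(Iy/I_*))\,dy<(I/I_*)^{\lambda-1}H.$$

REMARK. Both ends of (16) are natural. As $\beta$ decreases to the lower end, the exponent of $n$ in the error tends to zero. As $\beta$ increases to $1/\lambda$, it tends to $-(\lambda-1)/\lambda$, the exponent in Zhang (2009).

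## 6. THE EFFECT OF THE CAUCHY COMPONENT

When $\lambda<3$, the error in Theorem 2 grows with $n$ for a given $k$, because new extremes draw components away from the center. The Cauchy component removes this effect.

THEOREM 3. *Assume (1), with $1<\lambda<3$, and let $0<\beta<1/\lambda$. Then*
$$d_H^2(f_0,\tilde f_n)=\{1+o_P(1)\}\,cH\left[\frac{6\,\{4(3-\lambda)\log k\}^{(3-\lambda)/(2\lambda)}}{12^{1/\lambda}(3-\lambda)\,k}\right]^{\lambda-1}.$$

PROOF. *Step 1: the weight of the Cauchy component.* In this step only, take $a=k$, and compare $\tilde f_n$ with the normalization of $f_0^\circ+k^{-\lambda}\psi$. Each observation outside $Z_0$ costs at most $C\log n$, so $\Lambda(\tilde f_n)\le n\delta R^C$ with probability tending to one. Since $\tilde f_n$ is bounded, $\Lambda_Z(\tilde f_n)\le\Lambda(\tilde f_n)+o_P(n\delta)$. By Lemma 6 and $\Phi_s\ge\Phi_{1/2}$, there is a constant $C_0$ such that, with probability tending to one, $f=\tilde f_n$ satisfies
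$$d_H^2(f_0,f)\le k^{1-\lambda}(\log k)^{C_0}. \tag{20}$$

Let $\bar p$ be the supremum of those $p$ for which (20) holds for some $f=p\psi+(1-p)G*\phi$, with $G$ any probability measure. Then the Cauchy weight in $\tilde f_n$ is at most $\bar p$, with probability tending to one. We claim that
$$\bar p=k^{-(\lambda-1)/2+o(1)}. \tag{21}$$
For the lower bound, take $G=P$. Then $d_H^2(f_0,f)\le p^2\int\psi^2/f_0$, and the integral is finite because $\lambda<3$. For the upper bound, compare characteristic functions at $t=\sqrt{2\lambda\log k}$:
$$p\exp(-\sigma t)\le2\exp(-t^2/2)+2d_H(f_0,f).$$

*Step 2: the scale.* Put $L=-\log(\bar pk^{\lambda-2})$, so that $L\sim\frac12(3-\lambda)\log k$. Define $y_L>0$ by $y_L^\lambda=(8L)^{3/2}/12$, and let $Y'=\{1/R<|y|\le y_L\}$. By continuity, we can choose $a\in[\sqrt k,k]$ with
$$a\int_{Y'}r+\frac a{\log a}=k.$$
By (3),
$$\frac ka\sim\frac6{3-\lambda}\,12^{-1/\lambda}(8L)^{(3-\lambda)/(2\lambda)}.$$
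Thus (9) holds, $y_L\le R$ for large $n$, and the theorem asserts that $d_H^2(f_0,\tilde f_n)/\delta\to H$.

Uniformly on $Z_1$,
$$\log\{f_0/(\bar p\psi)\}=L+O(\log L). \tag{22}$$
Hence $\bar p\psi\le\epsilon f_0$ on $Z_1$, where $\epsilon=L^C\exp(-L)$. We apply Lemma 8 with this $\epsilon$, with $u=1$, and with
$$Q=\int_{Y'}m_0+L\int_{Y\setminus Y'}|y|^{-\lambda}dy.$$

*Step 3: condition (i).* Choose a density $f^\dagger$ that satisfies (20) and has Cauchy weight between $\bar p/2$ and $\bar p$. Let $\xi=(\log k)^{-C_0-1}$, and write
$$f_1=(1-\xi)f_0+\xi f^\dagger=p\psi+g_1,$$
where $g_1$ is the Gaussian part. Then $\log(\bar p/p)=O(\log L)$. By convexity, $d_H^2(f_0,f_1)=o(k^{1-\lambda})=o(\delta)$. Since $f_1\ge f_0/2$, it follows that
$$\int f_0\Phi_0(f_1/f_0)=o(\delta),\qquad\int f_0\log^2(f_1/f_0)=o(\delta). \tag{23}$$

Let $g_r$ be the sum from Lemma 5 with $\rho=r$ and $z\equiv1$ on $Y'$. Let $f^*\in\tilde{\mathcal M}_k$ be the normalization of $p\psi+g_1^\circ+g_r$.

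We bound the mass before normalization. By (21), the mass of $p\psi$ outside $Z_0$ is $O(\bar pR/a)=o(\delta)$, again because $\lambda<3$. Since $g_1\le2f_0+2(\sqrt{f_1}-\sqrt{f_0})^2$, Lemma 4 gives $\int g_1^\circ\le\int_{Z_0}g_1+o(\delta)$. The total mass is therefore at most $1+\int_{Z_0}(f_1-f_0)+o(\delta)$.

It follows that the normalization and the observations in $Z_0$ together contribute at most
$$\sum_{X_i\in Z_0}\log\frac{f_0}{f_1}(X_i)+n\int_{Z_0}(f_1-f_0)+o(n\delta)$$
to $\Lambda(f^*)$. This is $o_P(n\delta)$, by (23) and Chebyshev's inequality.

On $aY'$ we use (10). At the remaining observations we use the term $p\psi$. By (22), each observation in $a(Y\setminus Y')$ costs at most $L+O(\log L)$, and $y_L^{1-\lambda}\log L\to0$. Each observation in $Z_2$ costs at most $C\log n$. Hence
$$\frac{\Lambda(f^*)}{n\delta}\le\int_{Y'}|y|^{-\lambda}e(r(y))\,dy+L\int_{Y\setminus Y'}|y|^{-\lambda}dy+o_P(1).$$
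Also, $\Lambda_Z(\tilde f_n)\le\Lambda(f^*)+o_P(n\delta)$ and $N/a\le k/a=\int_{Y'}r+o(1)$. Condition (i) follows.

*Step 4: condition (ii).* Let $\Phi=\Phi_0+\eta\Psi$, and define
$$T(\rho)=\big\langle\min(\tfrac12d_\rho^2,L)\big\rangle=\begin{cases}1/(24\rho^2),&\rho\ge(8L)^{-1/2},\\ L-y_L^\lambda\rho,&\rho<(8L)^{-1/2}.\end{cases}$$
This function is convex and differentiable. For $\rho\ge R^{-2}$, (2) gives
$$z\theta_\rho+\epsilon\le L^C(1+z)\exp\{-\min(\tfrac12d_\rho^2,L)\}.$$
Since $\Phi(v)\ge v/2-3/2-\log v$, we obtain, for all $z>0$,
$$\langle\Phi(z\theta_\rho+\epsilon)\rangle\ge T(\rho)-C\log L. \tag{24}$$

Put $y_0=L^{1/(2\lambda)}$, and first let $1/R<|y|\le y_0$. Comparison with $z=\rho=1$ shows that only pairs with $\langle\Phi(z\theta_\rho+\epsilon)\rangle\le C\sqrt L$ matter in the definition of $m$. For these, Jensen's inequality gives $z\ge\exp(-C\sqrt L)$, and (24) gives $\rho^{-2}\le C\sqrt L$. Thus $z\theta_\rho\ge\exp(-C\sqrt L)$, and deleting $\epsilon$ changes $\Phi$ by at most $\exp(-L/2)$. Therefore
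$$m(y;\Phi,\epsilon,1)\ge m_\eta(y)-R^\lambda\exp(-L/2).$$

Next let $|y|>y_0$. The infimum of $|y|^{-\lambda}T(\rho)+\rho$ equals $\frac32(12|y|^\lambda)^{-1/3}$ if $|y|\le y_L$, and $L|y|^{-\lambda}$ otherwise. By (2) and (18),
$$m_\eta(y)\le\tfrac32(12|y|^\lambda)^{-1/3}+C|y|^{-\lambda}.$$
So (24) bounds $m(y;\Phi,\epsilon,1)$ below by $m_\eta(y)$ on $Y'$ and by $L|y|^{-\lambda}$ on $Y\setminus Y'$, in each case up to an error of $C|y|^{-\lambda}\log L$. These errors integrate to $O(y_0^{1-\lambda}\log L)=o(1)$.

Combining the two ranges gives
$$\int_Ym(y;\Phi,\epsilon,1)\,dy\ge Q+\int_{Y'}(m_\eta-m_0)-o(1).$$
By (18), this is condition (ii). □

REMARK. The comparison densities in this proof have means of order at most $k\sqrt{\log k}$. Theorem 3 therefore also holds under the restriction $|\mu_j|\le m_k$, for any $m_k\ge k\log k$.

## 7. CONCLUDING REMARKS

Theorems 1–3 give matching upper and lower bounds, so within their ranges neither the rates nor the constants can be improved. They support the proposal of Genovese and Wasserman to include a long-tailed component. Its polynomial benefit appears for $\lambda<3$, where their method gave no rate. For $\lambda>3$, the plain estimate already attains the order of the best approximation by $k$ Gaussians.

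Several questions remain. We have not treated values of $\beta$ outside the stated ranges, or the robust sieve for $\lambda\ge3$, and we know no closed form for $B$. Allowing the component variances to differ would require a new version of Lemma 1. In higher dimensions, the proofs of both Lemma 1 and the convexity of the clustering cost break down, because both depend on the ordering of the line.

## REFERENCES

Aggarwal, A., Schieber, B. and Tokuyama, T. (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete and Computational Geometry*, 12, 263-280.

Babenko, V. F. (1987). Approximations, widths and optimal quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. *Analysis Mathematica*, 13, 281-306.

Beardwood, J., Halton, J. H. and Hammersley, J. M. (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55, 299-327.

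Blanchard, M., Jaffe, A. Q. and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Genovese, C. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Annals of Statistics*, 28, 1105-1127. Our description follows the version dated November 11, 1998.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 1233-1263.

Gray, R. M., Linder, T. and Li, J. (2002). A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Transactions on Information Theory*, 48, 695-707.

Grønlund, A., Larsen, K. G., Mathiasen, A., Nielsen, J. S., Schneider, S. and Song, M. (2017). Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204.

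Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, 16, 1461-1484.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nguyen, H. D. (2026). Characterisations of Kullback-Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

Nguyen Thi Thieu Hoa (1986). Best quadrature formulas and methods of reconstructing functions defined by variation diminishing kernels. *Matematicheskii Sbornik*, 130(172), 105-119.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wong, W. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 339-362.

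Zador, P. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28, 139-149.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19, 1297-1318.

Zhensykbaev, A. A. (1981). Monosplines of minimal norm and the best quadrature formulae. *Russian Mathematical Surveys*, 36(4), 121-180.
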